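# The Smallest Pilot for Score-Based Poisson Subsampling in the Partially Linear Additive Cox Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decorrelated-score subsampling fits the nonparametric part of a partially linear additive Cox model on a uniform pilot of size $r_0$, and uses a subsample of size $r$ only to update the linear coefficients. We determine how small the pilot can be, in the worst case over models with bounded, nondegenerate covariates and additive components of Hölder smoothness $s\ge2$. Every estimator that is Lipschitz in a fixed number of pilot-chosen sums and risk-set processes has error of order at least $r_0^{-(4s+1)/(4s+2)}$, whenever this dominates the sampling error. The Lipschitz condition can be dropped when the second step returns one round of sums with $o(r^{1/(4s+1)})$ bits in total, and each inclusion probability depends only on its record and the pilot and is at most a constant times the uniform one. In that case, root-$r$ estimation requires a pilot of order $r^{(2s+1)/(4s+1)}$. A two-step algorithm with one sum per coefficient attains both bounds, and is asymptotically normal for any pilot of larger order. The exponent $1/(4s+1)$ in the bit budget cannot be raised.

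## 1 Introduction

Subsampling makes it possible to fit a model to data that are too large for repeated optimization. Most methods have two steps: a small pilot gives preliminary estimates, and a larger subsample gives the final one. When the model has a nonparametric component, it is attractive to fit that component on the pilot alone. The pilot then carries most of the optimization cost, and its size limits the final accuracy.

Optimal subsampling has been developed for logistic regression (Wang et al., 2018), quasi-likelihood (Yu et al., 2022), the Cox model (Zhang et al., 2024) and partially linear regression (Shao et al., 2025). For a parameter of fixed dimension, Wang and Xi (2026) found the best pilot size for learning the sampling probabilities. Su and Wang (2024) showed that a one-step correction leaves a pilot error of order $1/r_0$, so that a pilot of larger order than the square root of the second-step sample size is enough.

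For the partially linear additive Cox (PLA-Cox) model of Huang (1999), Han et al. (2026) proposed Poisson subsampling with a decorrelated score (Fang et al., 2017). They hold the spline coefficients and the projection matrix at their pilot values. Their limit theorem assumes no relation between $r_0$, $r$ and the number of knots. If both nuisance functions are estimated at the rate $r_0^{-s/(2s+1)}$, the usual product bound on the remainder asks for $r_0\gg r^{(2s+1)/(4s)}$. This leaves open how far a better choice of score could reduce the pilot.

In this article, we show that for $s\ge2$, and for the two classes of procedures defined in Section 2, the smallest pilot that allows uniform root-$r$ estimation has order
$$r^{(2s+1)/(4s+1)}.$$
For $s=2$ the exponent is $5/9$, strictly between the parametric value $1/2$ and the value $5/8$ from the product bound. Our results relate to earlier work as follows.

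First, we bound from below the error of every estimator that is Lipschitz in a fixed number of sums and risk-set processes. Correlated perturbations of two nuisance functions are standard in semiparametric lower bounds (Robins et al., 2009; Balakrishnan et al., 2023; see also Gu, 2026). Here the error is far below $r_0^{-1/2}$, and the sums are chosen after the pilot is seen. We therefore use a coupling in which the alternative depends on the pilot.

Second, we prove the same pilot threshold for arbitrary functions of finite-precision sums, and find the exponent of the number of bits needed to escape it. The proof combines dissociated sets of characters (Chang, 2002), used for sketching by Hosseini et al. (2019), with the entropy method for random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015).

Third, we attain the bounds without smoothness of the baseline hazard, the censoring law or the covariate density. In linear problems, remainders equal to a stochastic nuisance error divided by the root sample size are known (Donald and Newey, 1994; Robins et al., 2008). We take sample splitting with undersmoothing from Newey and Robins (2018). The Cox score has an additional quadratic remainder, which we remove with a trapezoidal rule, as in the Newton method of Weerakoon and Fernando (2000).

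Section 2 gives the lower bounds, Section 3 gives the algorithm, and Section 4 concludes. The proofs are in the Supplementary Material.

## 2 Lower Bounds for Subsampling-Based Estimation

Let $T$ be the failure time, $C$ the censoring time, $Y=\min(T,C)$ and $\Delta=I(T\le C)$. The covariates are $V=(X,Z)\in\mathbb R^p\times[0,1]^q$, and a record is $O=(V,Y,\Delta)$. The PLA-Cox model is
$$\lambda(t\mid V)=\lambda_0(t)e^{\xi(V)},\qquad \xi(V)=\beta_0^\top X+\sum_{j=1}^q g_j(Z_j).$$
We write $|\cdot|$ for the Euclidean or Frobenius norm. Fix $p,q\ge1$, $s\ge2$ and $L\ge2\sqrt p$. Let $\mathcal P$ be the set of laws in the model that satisfy the following conditions.

- **(C1)** $T$ and $C$ are independent given $V$, $C\le1$, $P(C=1\mid V)\ge1/L$, and $1/L\le\int_0^1\lambda_0\le L$.
- **(C2)** $|X|\le L$, and the density of $Z$ lies in $[1/L,L]$. Also, $E\{a^\top X-h(Z)\}^2\ge|a|^2/L$ for every vector $a$ and every additive function $h$.
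- **(C3)** $|\beta_0|\le L$, and each $g_j$ has Hölder norm of order $s$ at most $L$.

Condition (C1) ends follow-up at time 1 and keeps the risk sets from vanishing. Condition (C2) identifies $\beta_0$. Condition (C3) fixes the smoothness. We do not centre the $g_j$, since constants play no role below.

The pilot $\mathcal D_0$ consists of $r_0$ independent records and is set aside. There are $n\ge r$ further independent records $O_1,\dots,O_n$. Given the data, the inclusion indicators $R_i$ are independent Bernoulli variables with means $\pi_i$. Our $\pi_i$ corresponds to $r\pi_i\wedge1$ in Han et al. (2026). Define
$$\mathbb P^*f=\frac1n\sum_{i=1}^n\frac{R_i}{\pi_i}f(O_i),\qquad \rho=r_0^{-(4s+1)/(4s+2)},$$
and fix a constant $A\ge1$.

A **Lipschitz procedure** uses the pilot to choose functions $\phi_1,\dots,\phi_k$ of $O$ and $w_1,\dots,w_k$ of $V$, all bounded by 1. Its second step reports
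$$\mathbb P^*\phi_l,\qquad \mathbb P^*\{w_l(V)I(Y\ge t,\Delta=d)\},\qquad l\le k,\ t\in[0,1],\ d\in\{0,1\}.\tag{1}$$
The estimate is obtained by applying to this report a pilot-dependent map on bounded arrays that is $A$-Lipschitz for the supremum norm. The probabilities may depend on all the data, provided that $\pi_i\ge r/(An)$.

**Theorem 1.** *Fix $k$ and $A$. There is $c>0$ such that, if $r_0\to\infty$ and $r\rho^2\to\infty$, every sequence of Lipschitz procedures satisfies*
$$\liminf\ \sup_{P\in\mathcal P}P\big(|\hat\beta-\beta_0|\ge c\rho\big)\ge\frac13.$$

The theorem allows $\pi_i=1$ for every $i$. The pilot error therefore remains even when the score is evaluated on the full data.

**Remark 1.** Theorem 1 covers the estimator of Han et al. (2026), with the pilot set aside, whenever its equation is well conditioned. The proof uses only laws with $X\in\{-1,1\}^p$. Let $\tilde g$ be their pilot spline fit and $\tilde H$ their decorrelated covariate. Their score $U^*(\beta)$ is then a function of the processes in (1), with weights proportional to $1$, $\tilde H$, $e^{\tilde g}I(X=x)$ and $\tilde He^{\tilde g}I(X=x)$.

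Consider the event on which $\tilde g$, $\tilde H$, $\mathbb P^*1$ and $1/\mathbb P^*I(Y=1)$ are bounded by fixed constants, and the root lies in a fixed ball where $|U^*(\beta)-U^*(\beta')|\ge c'|\beta-\beta'|$ for a fixed $c'>0$. On this event, integration by parts shows that $U^*$ is Lipschitz in the report, and hence so is its root. A Lipschitz map on a subset extends to all arrays. Thus, for any knots and degree, there are laws under which, with probability at least $1/3-o(1)$, either this event fails or the error is at least $c\rho$.

We next allow a growing number of sums and an arbitrary final estimator. A limit on precision is then needed, because one exact real sum can store a whole histogram in its digits.

A **$B$-bit procedure** uses the pilot to choose an abelian group $\mathbb G$ with at most $2^B$ elements, a map $\phi$ from records to $\mathbb G$, and a rule $\pi_i=\varpi(O_i)\le Ar/n$. Its estimate is any function of the pilot and $\sum_iR_i\phi(O_i)$. This includes any collection of fixed-point accumulators with $B$ bits in total. Inverse probability weights can be absorbed into $\phi$.

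**Theorem 2.** *Suppose that $r\to\infty$, $r_0=o(r^{(2s+1)/(4s+1)})$ and $B=o(r^{1/(4s+1)})$. Then, for every $t>0$, every sequence of $B$-bit procedures satisfies*
$$\liminf\ \sup_{P\in\mathcal P}P\big(\sqrt r\,|\hat\beta-\beta_0|\ge t\big)\ge\frac12.$$

Both theorems remain true when the baseline hazard, the censoring law and the law of $Z$ are known to equal those used in the proofs.

## 3 A Two-Step Algorithm That Attains the Bounds

**Step 1: Pilot Estimation.** Split the pilot into halves of size $m=\lfloor r_0/2\rfloor$. From the first half, compute $\tilde\xi=\tilde\beta^\top X+\sum_j\tilde g_j(Z_j)$ satisfying (C3) and
$$\operatorname{sd}\{(\tilde\xi-\xi)(V)\}=O_P(m^{-s/(2s+1)})\quad\text{uniformly over }\mathcal P,\tag{2}$$
where the standard deviation is over a new $V$. This is the usual nonparametric rate, and Lemma 3 gives such an estimator.

Let $P_m$ be the empirical measure of the second half. For a function $f$ of $V$, put
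$$\hat S(t)=P_m\{I(Y\ge t)e^{\tilde\xi}\},\qquad \hat E_tf=\frac{P_m\{I(Y\ge t)e^{\tilde\xi}f\}}{\hat S(t)},\qquad \hat F(t)=P_m\{\Delta I(Y\le t)\}.$$
Summing over the second half, define
$$\hat Q(f,g)=\frac1{2m}\sum_i\Delta_i\Big[\{f(V_i)-\hat E_{Y_i}f\}\{g(V_i)-\hat E_{Y_i}g\}^\top+\hat E_{Y_i}(fg^\top)-\hat E_{Y_i}f\,\hat E_{Y_i}g^\top\Big].$$
This is the average of the outer product of Schoenfeld residuals and the partial likelihood information.

Let $\mathcal S_J$ be the additive linear splines on $J=\lceil\sqrt m/\log m\rceil$ equal intervals, with each component integrating to zero. For a basis $\mathbf b$ of $\mathcal S_J$, set
$$\tilde H=X-\hat Q(X,\mathbf b)\hat Q(\mathbf b,\mathbf b)^{-1}\mathbf b,\qquad \tilde\Psi=\hat Q(\tilde H,\tilde H).$$
Finally, let $\tilde\psi=\hat\psi_{\tilde H}$, where
$$\hat\psi_f(O)=\Delta\{f(V)-\hat E_Yf\}-e^{\tilde\xi(V)}\int_{[0,Y]}\{f(V)-\hat E_tf\}\frac{d\hat F(t)}{\hat S(t)}.$$

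**Step 2: Subsampling and Update.** Draw the Poisson subsample and compute
$$\hat\beta=\tilde\beta+\tilde\Psi^{-1}\mathbb P^*\tilde\psi.\tag{3}$$
If any quantity is undefined, return $\tilde\beta$. One choice of probabilities is the hybrid L-optimal rule of Han et al. (2026), with a fixed $\delta\in(0,1]$:
$$\pi_i=\min\bigg[1,\ r\bigg\{(1-\delta)\frac{|\tilde\psi(O_i)|}{\sum_j|\tilde\psi(O_j)|}+\frac\delta n\bigg\}\bigg].\tag{4}$$

To describe the limit, let $H=X-h^*(Z)$ and $\psi=\int\{H-\bar H(t)\}\,dM(t)$. Here $M(t)$ is the counting process martingale, $\bar H(t)$ is the population risk-set mean of $H$ with weights $e^\xi$, and the additive function $h^*$ minimizes $E|\psi|^2$. Thus $\psi$ is the efficient score (Huang, 1999). Put
$$\Psi=E\psi\psi^\top,\qquad \Gamma_\delta=E\,\frac{\psi\psi^\top}{(1-\delta)|\psi|/E|\psi|+\delta}.$$

**Theorem 3.** *Let $r_0,r\to\infty$.*

*(a) If $\pi_i\ge r/(An)$ for all $i$, then $\hat\beta-\beta_0=O_P(r^{-1/2}+\rho)$ uniformly over $\mathcal P$.*

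*(b) Fix $P\in\mathcal P$ and suppose that $r_0/r^{(2s+1)/(4s+1)}\to\infty$. If $r=o(n)$ and (4) is used, then*
$$\sqrt r(\hat\beta-\beta_0)\xrightarrow{d}N(0,\Psi^{-1}\Gamma_\delta\Psi^{-1}).$$
*If instead $r=n$ and every $\pi_i=1$, then $\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,\Psi^{-1})$.*

The first covariance is the population form of the one in Han et al. (2026). The second is the semiparametric efficiency bound. Since (4) already evaluates $\tilde\psi$ at every record, the efficient version has the same order of computing cost.

**Remark 2.** The proof shows that $\|\tilde\psi\|_\infty$ and $|\tilde\Psi^{-1}|$ are bounded by a constant with probability tending to one, uniformly over $\mathcal P$. If we return $\tilde\beta$ off this event, (3) is a Lipschitz procedure with $k=p$, for large enough $A$. Now take $\pi_i=r/n$ and round $\tilde\psi$ to multiples of $1/r$. The resulting integer sums have size $O(r^2)$ with probability tending to one, so $B=O(\log r)$ bits suffice. Hence the rate in Theorem 1 and the pilot size in Theorem 2 are both sharp.

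The bit budget in Theorem 2 also has the right exponent.

**Theorem 4.** *For every $\kappa>1/(4s+1)$ there are $\theta<(2s+1)/(4s+1)$ and $B$-bit procedures with $\pi_i=r/n$, $B=O(r^\kappa)$ and $r_0=O(r^\theta)$ whose error is $O_P(r^{-1/2})$ uniformly over $\mathcal P$.*

At the critical pilot size, $r^{1/(4s+1)}=r_0^{1/(2s+1)}$ is the usual number of spline coefficients. So $p$ sums permit as small a pilot, in order, as any collection of sums whose total number of bits is of smaller order than the spline dimension.

## 4 Concluding Remarks

We have found the smallest order of pilot for which one round of score-type sums gives root-$r$ estimation in the PLA-Cox model. At best, decorrelation multiplies the nonparametric pilot rate $r_0^{-s/(2s+1)}$ by $r_0^{-1/2}$.

Several questions remain. First, the lower bounds are worst-case statements for the two classes in Section 2. They do not cover unrestricted refitting on the final subsample, or general procedures with several adaptive rounds. Second, we assume $s\ge2$ and fixed $p$ and $q$, and the estimator in Lemma 3 uses $s$ and $L$. Third, Theorem 4 does not give the full trade-off between $r_0$ and larger values of $B$. Finally, the results are asymptotic, and we have not studied finite-sample performance.

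## Supplementary Material

Constants in $\lesssim$, $O$ and $O_P$ depend only on $p,q,s,L,A$. We write TV for total variation and $h^2(f,f^*)=\int(\sqrt f-\sqrt{f^*})^2$, so that $\mathrm{TV}^2\le h^2\le\mathrm{KL}$.

For an empirical measure $P_m$ and a vector function $g$, symmetrization followed by Doob's inequality, with the records sorted by $Y$, gives
$$E\sup_t\big|(P_m-P)\{gI(Y\ge t)\}\big|^2\le16\|g\|_2^2/m.\tag{S1}$$

### S.1 A pilot-dependent coupling

Let $\mu$ be the law under which $Z$ is uniform, the coordinates of $X$ are random signs and $T$ is standard exponential, all independently, with $C=1$. Write $x=X_1$, $z=Z_1$ and $M=\Delta-Y$. Norms and orthogonality in S.1–S.3 refer to $L^2(\mu)$.

Fix a smooth $\varphi_*$ supported in $[-1,1]$ with $\varphi_*(z)^2+\varphi_*(z-1)^2=1$ on $[0,1]$. For a large integer $K$, define
$$\varphi_j(z)=\varphi_*(Kz-j),\qquad \varphi=(\varphi_j)_{j=0}^K,\qquad \zeta=(2\varphi_{j-1}\varphi_j)_{j=1}^K.$$
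At each $z\in[0,1]$, at most two $\varphi_j$ are nonzero, $|\varphi|=1$ and $|\zeta|\le1$. Moreover,
$$\|a^\top\varphi\|_2^2\le2|a|^2/K,\qquad \|a^\top\zeta\|_2^2\le|a|^2/K.$$

Put $\epsilon=c_0K^{-s}$, $\sigma=K^{1/2-s}$ and $\ell(a)=\exp\{\Delta a-Y(e^a-1)\}$. Consider the $\mu$-densities
$$f_{b,u,v}=(1+x\,u^\top\varphi)\,\ell(bx+\epsilon v^\top\varphi).$$
These are PLA-Cox laws with $\lambda_0=1$, $\beta_0=(b,0,\dots,0)^\top$, $g_1=\epsilon v^\top\varphi$ and $E(x\mid Z)=u^\top\varphi$.

Give $(u,v)$ the following product prior. The $v_j$ are random signs, and the $u_j$ have density $\sigma^{-1}\cos^2\{\pi u_j/(2\sigma)\}$ on $[-\sigma,\sigma]$. For small $c_0$, large $K$ and $0\le b\le1$, all these laws belong to $\mathcal P$. Let $\mathbb M_b$ be the joint law of $(u,v,\mathcal D_0)$ when the pilot records have density $f_{b,u,v}$. Write $E_0$ for expectation under $\mathbb M_0$.

**Lemma 1.** *Let $K^{2s+1}\ge r_0$ and $0<b\le K^{-2s-1/2}$. Let $\mathcal V$ be a pilot-dependent space of bounded functions of dimension at most $k$, where $k\ge1$. There is $u^*=u+a(v,\mathcal D_0)$ with the following properties.*

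*(i) The law of $(u^*,v,\mathcal D_0)$ under $\mathbb M_0$ is within $O(bK^{2s+1/2})$ of $\mathbb M_b$ in total variation.*

*(ii) We have $f_{b,u^*,v}-f_{0,u,v}=D_1+D_2+D_3$. Here $D_1=x\,d_1(z)$ and $D_2=xMd_2(z)$ are each orthogonal to $\mathcal V$ and uniformly $O(K^{-s})$, and*
$$E_0\|D_3\|_2^2\lesssim b^2\Big(\frac kK+\frac{r_0}{K^{2s+1}}\Big).$$

*Proof.* Let $\Pi_1$ and $\Pi_2$ be the Euclidean projections onto
$$\Big\{\int\vartheta\,x\varphi\,d\mu:\vartheta\in\mathcal V\Big\}\quad\text{and}\quad\Big\{\int\vartheta\,xM\zeta\,d\mu:\vartheta\in\mathcal V\Big\}.$$
Both have rank at most $k$. The vector $\bar v=(v_{j-1}v_j)_{j=1}^K$ consists of independent signs, and $(v^\top\varphi)^2=1+\bar v^\top\zeta$. Define
$$a=-\frac b\epsilon(v-\Pi_1v),\qquad d_1=a^\top\varphi,\qquad d_2=-b(\bar v-\Pi_2\bar v)^\top\zeta.$$
The orthogonality in (ii) holds by construction. Also $|d_1|\le|a|\lesssim bK^{s+1/2}\le K^{-s}$ and $|d_2|\le b\sqrt K\le K^{-s}$.

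Let $G=\epsilon v^\top\varphi$. Since $\ell(0)=1$, $\ell'(0)=M$, $|G|\lesssim\epsilon$ and $|u^{*\top}\varphi|\lesssim\sigma$,
$$\begin{aligned}f_{b,u^*,v}-f_{0,u,v}&=xd_1\ell(G)+(1+xu^{*\top}\varphi)\{\ell(bx+G)-\ell(G)\}\\&=xd_1+xM(d_1G+b)+O(\epsilon^2|d_1|+b\sigma).\end{aligned}$$
The choice of $a$ cancels the constant $b$:
$$d_1G+b=d_2-b(\Pi_2\bar v)^\top\zeta+b\,\{(\Pi_1v)^\top\varphi\}(v^\top\varphi).$$
Using $\|d_1\|_2\lesssim b/\epsilon$ and $\epsilon^2+\sigma^2\lesssim1/K$, we get
$$\|D_3\|_2^2\lesssim b^2\big(1+|\Pi_1v|^2+|\Pi_2\bar v|^2\big)/K.$$

For a fixed projection $\Pi$ of rank at most $k$ and an independent standard normal vector $\mathcal N$,
$$Ee^{|\Pi v|^2/4}=Ee^{v^\top\Pi\mathcal N/\sqrt2}\le Ee^{|\Pi\mathcal N|^2/4}\le2^{k/2}.$$
Let $\mathbb M^\circ$ have the same prior, but draw the pilot from $f_{0,u,0}$. Under $\mathbb M^\circ$ the pilot is independent of $v$, and $\mathrm{KL}(\mathbb M_0,\mathbb M^\circ)\lesssim r_0\epsilon^2$. The Donsker–Varadhan inequality $E_0W\le\mathrm{KL}(\mathbb M_0,\mathbb M^\circ)+\log E^\circ e^W$ gives
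$$E_0|\Pi_1v|^2\lesssim k+r_0K^{-2s}.$$
The same bound holds for $\Pi_2\bar v$. This proves (ii).

For (i), note that under $\mathbb M_0$ the density of $u$ given $(v,\mathcal D_0)$ is proportional to
$$\prod_j\cos^2\Big(\frac{\pi u_j}{2\sigma}\Big)\prod_{i\in\mathcal D_0}\{1+x_iu^\top\varphi(z_i)\}$$
on $[-\sigma,\sigma]^{K+1}$. This density and its gradient vanish on the boundary. Its Fisher information for location, $\mathcal I$, therefore equals the conditional mean of the negative Hessian of its logarithm. If $N_j$ counts the pilot values $z_i$ in the support of $\varphi_j$, then
$$\|\mathcal I\|_{\rm op}\le\frac{\pi^2}{2\sigma^2}\sum_jE_0\Big\{\sec^2\Big(\frac{\pi u_j}{2\sigma}\Big)\Bigm|v,\mathcal D_0\Big\}+8\max_jN_j.$$
The first term has mean $(K+1)\pi^2/\sigma^2\lesssim K^{2s}$. For the second,
$$E_0\max_jN_j\le2r_0/K+\Big(\sum_j\operatorname{var}N_j\Big)^{1/2}\lesssim r_0/K+\sqrt{r_0}\lesssim K^{2s}.$$

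By Cauchy–Schwarz, translating a density by $a$ moves it by at most $|a|\,\|\mathcal I\|_{\rm op}^{1/2}$ in total variation. Our $a$ is fixed given $(v,\mathcal D_0)$. Hence the law of $(u^*,v,\mathcal D_0)$ is within $O(bK^{2s+1/2})$ of $\mathbb M_0$. Finally, $\mathrm{TV}(\mathbb M_0,\mathbb M_b)\lesssim b\sqrt{r_0}\le bK^{s+1/2}$. ∎

We use the lemma as follows. Given $(u,v,\mathcal D_0)$, let $\alpha_0$ be the probability that $|\hat\beta_1|\ge b/3$ when the other $n$ records have density $f_{0,u,v}$. Let $\alpha_1$ be the probability that $|\hat\beta_1-b|\ge b/3$ when they have density $f_{b,u^*,v}$. A supremum is at least a prior average, so (i) gives
$$2\sup_{P\in\mathcal P}P(|\hat\beta-\beta_0|\ge b/3)\ge E_0(\alpha_0+\alpha_1)-O(bK^{2s+1/2}).\tag{S2}$$

### S.2 Proof of Theorem 1

Take $K=\lceil(r_0/\gamma)^{1/(2s+1)}\rceil$ and $b=c_1K^{-2s-1/2}$, with constants $\gamma,c_1\in(0,1)$. Choose $c_1$ so that the last term in (S2) is at most $1/6$.

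Apply Lemma 1 to the span of the $3k$ functions $\phi_l$, $w_l$ and $w_lM$. Under $\mu$, $V$ is independent of $(Y,\Delta)$. The relations $D_1\perp w_l$ and $D_2\perp w_lM$ therefore give
$$\int xd_1w_l\,d\mu=\int xd_2w_l\,d\mu=0.$$
So $D_1$ and $D_2$ are orthogonal to $w_l$ times every bounded function of $(Y,\Delta)$. The population versions of the report (1) under $f_{0,u,v}$ and $f_{b,u^*,v}$ thus differ by at most $\|D_3\|_2$.

For small $\gamma$ and large $r_0$, Markov's inequality gives $A\|D_3\|_2\le b/6$ with probability at least $5/6$. On that event, the estimates computed from the two population reports differ by at most $b/6$.

Under either law, the actual report is within $O_P(\sqrt{k/r})$ of its population version. Indeed, (S1) controls the empirical measure of the $n$ records. Doob's inequality given those records controls the subsampling, because $n^{-2}\sum_i\pi_i^{-1}\le A/r$.

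Since $b$ has order $\rho$ and $r\rho^2\to\infty$, each actual estimate is within $b/12$ of its population value with probability $1-o(1)$. The two estimates then differ by at most $b/3$, so one of them has error at least $b/3$. Hence $E_0(\alpha_0+\alpha_1)\ge5/6-o(1)$, and (S2) completes the proof. ∎

### S.3 Proof of Theorem 2

The next lemma says that a $B$-bit sum is insensitive to small changes of the density that preserve $B+1$ particular moments.

**Lemma 2.** *Let $\mu$ be any probability measure, let $\phi$ take values in an abelian group $\mathbb G$ with $|\mathbb G|\le2^B$, and let $\lambda>0$. There is a space $\mathcal V$ of bounded functions, of dimension at most $B+1$, with the following property. Suppose that $f,f^*\ge1/2$ are $\mu$-densities, $|f-f^*|\le\eta$ and $f-f^*\perp\mathcal V$. Then, for every $N\ge1$, the laws of $\sum_{i\le N}\phi(o_i)$ under independent sampling from $f$ and from $f^*$ satisfy*
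$$\mathrm{TV}^2\lesssim\frac B{N\lambda}+B\eta+N\lambda B^2\eta^2.$$

*Proof. Step 1: the space $\mathcal V$.* For a character $\chi$ of $\mathbb G$, put
$$m_\chi=\int\chi(\phi)\,d\mu,\qquad s_\chi^2=1-|m_\chi|^2=\int|\chi(\phi)-m_\chi|^2d\mu,$$
and let $\mathcal X=\{\chi:s_\chi^2\le\lambda\}$. Choose a maximal family $\chi_1,\dots,\chi_d\in\mathcal X$ whose $2^d$ subset products are distinct. There are $|\mathbb G|$ characters, so $d\le B$. By maximality, each $\chi\in\mathcal X$ equals $\prod_j\chi_j^{e_j}$ for some $e_j\in\{-1,0,1\}$.

Write $\chi_j(\phi)=\exp\{\mathrm i(\arg m_{\chi_j}+\vartheta_j)\}$ with $|\vartheta_j|\le\pi$. Then
$$\int\vartheta_j^2\,d\mu\lesssim\int(1-\cos\vartheta_j)\,d\mu=1-|m_{\chi_j}|\le\lambda.$$
Hence $\mathcal E=\{\sum_j|\vartheta_j|>1\}$ has $\mu(\mathcal E)\lesssim B^2\lambda$. Let $\mathcal V$ be spanned by $I_{\mathcal E}$ and the functions $\vartheta_jI_{\mathcal E^c}$.

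Replacing $f^*$ by $f$ on $\mathcal E$ gives another density and preserves the hypotheses. It changes the law of the whole sample by $O\{N\eta^2\mu(\mathcal E)\}$ in $h^2$, which is the last term of the bound. We may therefore assume that $f=f^*$ on $\mathcal E$.

*Step 2: an entropy bound.* Let $\nu_j$ be the mass function of a sum of $j$ independent copies of $\phi$ under $\mu$. By Parseval's identity, there are weights $\omega_j(\chi)\ge0$ such that
$$h^2\{\nu_j(\cdot-y),\nu_j(\cdot-y^*)\}=\sum_\chi\omega_j(\chi)|\chi(y)-\chi(y^*)|^2.\tag{S3}$$
For independent summands, the mutual informations between each summand and the sum add up to at most the entropy of the sum, which is at most $B$. By symmetry,
$$E\,\mathrm{KL}\{\nu_j(\cdot-\phi),\nu_{j+1}\}\le B/(j+1).$$
Take $y$ and $y^*$ in (S3) to be independent copies of $\phi$, and use the triangle inequality through $\nu_{j+1}$. This gives
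$$\sum_\chi\omega_j(\chi)s_\chi^2\le2B/(j+1).\tag{S4}$$

*Step 3: coupling.* Generate independent pairs $(o_i,o_i^*)$ as follows. With probability $1/2$, both equal a common draw from $\mu$. Otherwise, they are maximally coupled draws from $2f-1$ and $2f^*-1$. Condition on the types of the pairs, and let $N_0$ be the number of the first type. Let $y$ and $y^*$ be the two sums over pairs of the second type.

For a pair of the second type, on the event $o_i\ne o_i^*$, each member has subdensity at most $2\eta I_{\mathcal E^c}$. For $\chi=\prod_j\chi_j^{e_j}\in\mathcal X$, put
$$W_i=\sum_je_j\{\vartheta_j(o_i)-\vartheta_j(o_i^*)\}.$$
Orthogonality to $\mathcal V$ gives $EW_i=0$. Since $|W_i|\le2$, we have $|W_i|\lesssim|\chi\{\phi(o_i)\}-\chi\{\phi(o_i^*)\}|$, and so $EW_i^2\lesssim\eta s_\chi^2$. Therefore
$$E|\chi(y)-\chi(y^*)|^2\le E\Big(\sum_iW_i\Big)^2\lesssim N\eta s_\chi^2.$$
For $\chi\notin\mathcal X$, the left side is at most $4\le4s_\chi^2/\lambda$.

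Given $N_0$, $y$ and $y^*$, the full sums have laws $\nu_{N_0}(\cdot-y)$ and $\nu_{N_0}(\cdot-y^*)$. By convexity, (S3) and (S4), their unconditional laws satisfy
$$h^2\lesssim(N\eta+1/\lambda)\,B\,E(N_0+1)^{-1}.$$
Since $E(N_0+1)^{-1}\le2/N$, the lemma follows. ∎

To prove Theorem 2, take $b=3t/\sqrt r$ and $K=\lfloor c_2r^{1/(4s+1)}\rfloor$, with $c_2>0$ small. Then $bK^{2s+1/2}\le3tc_2^{2s+1/2}\le1$, $B=o(K)$ and $r_0=o(K^{2s+1})$.

Put $\bar\pi=\min(1,Ar/n)$. The subsample can be drawn by keeping each record with probability $\bar\pi$ and then thinning. The reported sum is thus distributed as
$$\sum_{i\le N}I\{U_i\bar\pi\le\varpi(O_i)\}\phi(O_i),$$
where the marks $U_i$ are uniform and $N\sim\mathrm{Bin}(n,\bar\pi)$ is independent of everything else. With probability tending to one, $r/2\le N\le2Ar$.

Given the pilot, apply Lemma 2 to the marked records with $\lambda=K^{3/2}/r$. Integrate the mark out of the functions in $\mathcal V$, and apply Lemma 1 to the resulting space with $k=B+1$.

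Set $f=f_{0,u,v}$ and $f^*=f+D_1+D_2$. The added terms are odd in $x$, so $f^*$ integrates to one. Both functions exceed $1/2$ for large $K$. By Lemma 2 with $\eta=O(K^{-s})$, the corresponding sums satisfy
$$\mathrm{TV}^2\lesssim K^{-1/2}+K^{1-s}+K^{7/2-2s}\to0.$$
Replacing $f^*$ by $f_{b,u^*,v}$ costs $O(N\|D_3\|_2^2)$ in $h^2$. For $N\le2Ar$, the mean of this cost is $O[t^2\{(B+1)/K+r_0/K^{2s+1}\}]$, which tends to zero.

Hence $E_0(\alpha_0+\alpha_1)\ge1-o(1)$. Apply (S2) and let $c_2\downarrow0$. ∎

### S.4 Proof of Theorem 3

Norms now refer to $P$. By (C1)–(C3), $P(Y\ge t\mid V)$ is bounded away from zero on $[0,1]$. By (C2), if $\int h_j=0$ for each $j$, then
$$\operatorname{var}\Big\{a^\top X+\sum_jh_j(Z_j)\Big\}\asymp|a|^2+\sum_j\int h_j^2.\tag{S5}$$

**Lemma 3.** *There is an estimator satisfying (C3) and (2).*

*Proof.* Group the records into disjoint pairs $(O,O^\circ)$. For a candidate $\eta$, use the loss
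$$\Delta I(Y<Y^\circ)\log\{1+e^{\eta(V^\circ)-\eta(V)}\}+\Delta^\circ I(Y^\circ<Y)\log\{1+e^{\eta(V)-\eta(V^\circ)}\}.$$
Given the covariates, the two events in this loss have probabilities $e^{\xi(V)}\tau$ and $e^{\xi(V^\circ)}\tau$, where
$$\tau=\int_0^1P(Y\ge t\mid V)P(Y^\circ\ge t\mid V^\circ)\lambda_0(t)\,dt\asymp1.$$
This is a correctly specified logistic loss with bounded arguments. Its excess over the loss of $\xi$ is bounded, has mean of order $\operatorname{var}(\eta-\xi)$, and has second moment $O\{\operatorname{var}(\eta-\xi)\}$.

The class in (C3) has an $\varepsilon$-net in the supremum norm with log cardinality $O(\varepsilon^{-1/s})$. Minimize the empirical loss over this net. Bernstein's inequality and a union bound give $\operatorname{var}(\tilde\xi-\xi)=O_P(\varepsilon^2+\varepsilon^{-1/s}/m)$. Take $\varepsilon=m^{-s/(2s+1)}$. ∎

From now on, condition on the first half. Adding a constant to $\tilde\xi$ does not change the estimator, so we may assume that $e=\xi-\tilde\xi$ has mean zero. A function on $[0,1]$ with bounded Lipschitz norm satisfies $\|g\|_\infty\lesssim\|g\|_2^{2/3}$. With $\varepsilon=m^{-s/(2s+1)}$, (2) and (S5) therefore give
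$$\|e\|_2=O_P(\varepsilon),\qquad\|e\|_\infty=O_P(\varepsilon^{2/3}),\qquad\|e\|_3^3=O_P(\varepsilon^{8/3}).\tag{S6}$$

Let $S$, $F$, $E_t$ and $Q$ be the population versions of $\hat S$, $\hat F$, $\hat E_t$ and $\hat Q$. For $a\in[0,1]$, define $E_t^a$ like $E_t$, with $\tilde\xi+ae$ in place of $\tilde\xi$. Each of these laws has a density with respect to the law of $V$ that is bounded above and below. Under the model, $E_t^1$ is the law of $V$ given a failure at time $t$. Thus
$$Q(f,g)=\frac12\int(E_t^0+E_t^1)\big\{(f-E_tf)(g-E_tg)^\top\big\}\,dF(t),\tag{S7}$$
and $Q(f,f)\asymp\operatorname{var}f$ for scalar $f$.

**Lemma 4.** *For vector functions $f,g$ of $V$ determined by the first half, with constants free of their dimensions,*
$$|(\hat Q-Q)(f,g)|=O_P\big(m^{-1/2}\|f\|_\infty\|g\|_2\big),\tag{S8}$$
$$|P\hat\psi_f-Q(f,e)|=O_P\big\{\|f\|_\infty(m^{-1}+\|e\|_3^3)\big\}.\tag{S9}$$

*Proof.* By (S1), $\sup_t|\hat S-S|=O_P(m^{-1/2})$ and $\sup_t|\hat E_tw-E_tw|=O_P(m^{-1/2}\|w\|_2)$. Use this with $w=f$, $g$ and $fg^\top$ to replace $\hat E$ by $E$ in $\hat Q$. What remains is an average of independent terms with mean $Q(f,g)$ and second moment $O(\|f\|_\infty^2\|g\|_2^2)$. This proves (S8).

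For (S9), put
$$U(f)=\int(E_t^1f-E_t^0f)\,dF,\qquad \hat D(t)=P_m\{I(Y\ge t)e^{\tilde\xi}(f-E_tf)\}.$$
Then $\hat E_tf-E_tf=\hat D(t)/\hat S(t)$, and $\sup_t|\hat D(t)|=O_P(m^{-1/2}\|f\|_\infty)$. Direct calculation gives
$$P\hat\psi_f-U(f)=\int\frac{\hat D}{\hat S}\Big(\frac S{\hat S}\,d\hat F-dF\Big)=\int\frac{\hat D}S\,d(\hat F-F)+O_P(\|f\|_\infty/m).$$
The last integral is a V-statistic of order two. Its kernel is $O(\|f\|_\infty)$ and has mean zero in each argument. Its second moment is therefore $O(\|f\|_\infty^2/m^2)$.

It remains to compare $U(f)$ with $Q(f,e)$. The derivative of $a\mapsto E_t^af$ is $\operatorname{cov}_t^a(f,e)$. The third derivative is the joint cumulant of $(f,e,e,e)$, which is $O(\|f\|_\infty\|e\|_3^3)$. The trapezoidal rule gives
$$E_t^1f-E_t^0f=\tfrac12\{\operatorname{cov}_t^0(f,e)+\operatorname{cov}_t^1(f,e)\}+O(\|f\|_\infty\|e\|_3^3).$$
This average differs from the corresponding integrand of $Q(f,e)$ in (S7) by
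$$\tfrac12(E_t^1f-E_t^0f)(E_t^1e-E_t^0e)=O(\|f\|_\infty\|e\|_2^3).$$
Integrating with respect to $F$ proves (S9). ∎

Let $H_J$ be $X$ minus its coordinatewise $Q$-projection onto $\mathcal S_J$.

**Lemma 5.** $\|H_J\|_\infty\lesssim1$.

*Proof.* Treat one coordinate of $X$, and write its projection as $\sum_jh_j$. By (S5), $\|h_j\|_2\lesssim1$. Let $\nu=\frac12\int(E_t^0+E_t^1)\,dF$. Its $Z$-marginal has a density bounded above and below, and (S7) gives $|Q(f,g)-\nu(fg)|\lesssim\|f\|_1\|g\|_1$.

Let $\Lambda$ be a hat function of height one in the coordinate $z_j$. Since $Q(H_J,\Lambda)=0$, we have $|\nu(H_J\Lambda)|\lesssim1/J$. Also $|\nu(X\Lambda)|\lesssim1/J$, and $|\nu(h_l\Lambda)|\lesssim\int|h_l|\int\Lambda\lesssim1/J$ for $l\ne j$. Hence $J|\nu(h_j\Lambda)|\lesssim1$.

So the hat-basis coefficients of $h_j$ solve a linear system with bounded right side. Its matrix $\mathbf G$, which is $J$ times the $\nu$-Gram matrix, is tridiagonal with spectrum in a fixed interval $[c_3,c_4]\subset(0,\infty)$. In the expansion
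$$\mathbf G^{-1}=c_4^{-1}\sum_{i\ge0}(I-\mathbf G/c_4)^i,$$
the $i$th power has at most $2i+1$ nonzero entries per row, each at most $(1-c_3/c_4)^i$ in size (compare Demko et al., 1984). Thus $\mathbf G^{-1}$ has bounded absolute row sums, and $h_j$ is bounded. ∎

*Proof of part (a).* The estimator does not depend on the basis, so take $Q(\mathbf b,\mathbf b)=I$. Every $h\in\mathcal S_J$ satisfies $\|h\|_\infty\lesssim\sqrt J\|h\|_2$, and hence $\|\mathbf b\|_\infty\lesssim\sqrt J$. By (S8),
$$\hat Q(\mathbf b,\mathbf b)=I+O_P(J/\sqrt m)=I+o_P(1).$$
Write $\tilde H=H_J-\hat W\mathbf b$, where $\hat W=\hat Q(H_J,\mathbf b)\hat Q(\mathbf b,\mathbf b)^{-1}$. Since $Q(H_J,\mathbf b)=0$, Lemmas 4 and 5 give
$$|\hat W|=O_P(\sqrt{J/m}),\qquad \|\tilde H-H_J\|_\infty\le|\hat W|\,\|\mathbf b\|_\infty=o_P(1).$$
Apply Lemma 4 separately to $H_J$ and $\mathbf b$. By linearity, (S8) and (S9) hold for $f=\tilde H$, with $\|f\|_\infty$ replaced by 1. Also $\tilde\Psi=Q(H_J,H_J)+o_P(1)$, and the eigenvalues of $Q(H_J,H_J)$ are bounded below by (S5). Consequently $|\tilde\Psi^{-1}|$ and $\|\tilde\psi\|_\infty$ are bounded by a constant with probability tending to one.

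Linear interpolation writes $e$ as the sum of $(\beta_0-\tilde\beta)^\top X$, an element of $\mathcal S_J$, a constant and a uniformly $O(J^{-2})$ remainder. Because $\hat Q(\tilde H,\mathbf b)=0$,
$$\hat Q(\tilde H,e)=\tilde\Psi(\beta_0-\tilde\beta)+O_P(J^{-2}).$$
Combining this with (3), (S6) and (S9),
$$\tilde\Psi(\hat\beta-\beta_0)=(\mathbb P^*-P)\tilde\psi+(Q-\hat Q)(\tilde H,e)+O_P\Big(\varepsilon^{8/3}+\frac{\log^2m}m\Big).\tag{S10}$$
The first term is $O_P(r^{-1/2})$, by its variance given the pilot. The second is $O_P(m^{-1/2}\varepsilon)=O_P(\rho)$, by (S8). The last is $o_P(\rho)$ for $s\ge2$. ∎

*Proof of part (b).* Here $\rho=o(r^{-1/2})$, so only the first term of (S10) matters. We first show that $\tilde\Psi\to\Psi$ and $\|\tilde\psi-\psi\|_2\to0$ in probability.

Let $\psi_f=\int(f-E_t^1f)\,dM$ and $Q_0(f,g)=E\psi_f\psi_g^\top=\int\operatorname{cov}_t^1(f,g)\,dF$. Uniformly over scalar $f$,
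$$Q(f,f)=\{1+O(\|e\|_\infty)\}Q_0(f,f).$$
Up to a constant, every square-integrable additive function can be approximated from $\mathcal S_J$ as $J\to\infty$. Thus each coordinate of $H_J$ asymptotically minimizes $Q_0$ among the additive residuals of that coordinate of $X$. Centring $h^*$ as in $\mathcal S_J$, Pythagoras' theorem gives $\|H_J-H\|_2=o_P(1)$. It follows that $H$ is bounded, $\tilde\Psi\to\Psi$, and $\|\psi_{H_J}-\psi\|_2=o_P(1)$.

Take $f=H_J$. By (S1), the functions $\hat E_tf$, $\int_0^t\hat S^{-1}d\hat F$ and $\int_0^t\hat E_yf\,\hat S(y)^{-1}d\hat F(y)$ are uniformly within $o_P(1)$ of their population versions. Replacing $\tilde\xi$ by $\xi$ changes those versions by $O(\|e\|_\infty)$ and turns $dF/S$ into $\lambda_0\,dt$. Hence $\|\hat\psi_{H_J}-\psi_{H_J}\|_\infty=o_P(1)$. Since $\|\tilde H-H_J\|_\infty=o_P(1)$, we obtain $\|\tilde\psi-\psi\|_2=o_P(1)$.

Let $\mathbb P_n$ be the empirical measure of the $n$ records. They are independent of the pilot, so
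$$\sqrt n(\mathbb P_n-P)\tilde\psi=\sqrt n\,\mathbb P_n\psi+o_P(1).$$
This proves the case $\pi_i=1$.

If $r=o(n)$, then $\sqrt r(\mathbb P_n-P)\tilde\psi=o_P(1)$, and the truncation in (4) is inactive with probability tending to one. Given all the data, $\sqrt r(\mathbb P^*-\mathbb P_n)\tilde\psi$ is a sum of independent centred terms that are uniformly of order $r^{-1/2}$. Its covariance is
$$\frac r{n^2}\sum_i(\pi_i^{-1}-1)\tilde\psi(O_i)\tilde\psi(O_i)^\top,$$
which converges in probability to $\Gamma_\delta$. The Lindeberg theorem completes the proof. ∎

### S.5 Proof of Theorem 4

We estimate the second term of (S10) and subtract it. For a small $\iota>0$, let $k=\lceil r^{1/(4s+1)+\iota}\rceil$ and $m=\lceil rk^{-2s}\rceil$. Use a pilot with three parts of size $m$, and run Step 1 on the first two.

Let $\mathbf c$ consist of $X$ and a Lebesgue-orthonormal basis of the centred additive splines of degree $\lceil s\rceil$ on $k$ equal intervals. Then $Q(\mathbf c,\mathbf c)\asymp I$ and $\|\mathbf c\|_\infty\lesssim\sqrt k$. Let $\mathbf c^\top a$ be the $Q$-projection of $e$. Spline approximation gives $\operatorname{sd}(e-\mathbf c^\top a)\lesssim k^{-s}$, and $|a|=O_P(\varepsilon)$. By Lemma 4, the estimate $\hat a=\hat Q(\mathbf c,\mathbf c)^{-1}\mathbb P^*\hat\psi_{\mathbf c}$ satisfies
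$$|\hat a-a|=O_P\big\{\varepsilon k/\sqrt m+\sqrt k\,(r^{-1/2}+m^{-1}+\varepsilon^{8/3})\big\}.$$

Next we estimate $Q(\tilde H,\mathbf c)$ by sums, conditioning on the first two parts. For scalar $f,g$ bounded by 1, put $\mathbf w_t=I(Y\ge t)e^{\tilde\xi}(1,f,g,fg)^\top$. We can write
$$Q(f,g)=\int\Phi(o,P\mathbf w_y)\,dP(o),$$
where $y$ is the observed time in $o$. The function $\Phi$ has two bounded derivatives in its second argument, as long as that argument is bounded and its first coordinate stays away from zero. With $P_m'$ the empirical measure of the third part, define
$$\dot Q(o)=\Phi(o,P_m'\mathbf w_y)+\int\nabla\Phi(\bar o,P_m'\mathbf w_{\bar y})^\top\{\mathbf w_{\bar y}(o)-P_m'\mathbf w_{\bar y}\}\,dP_m'(\bar o).$$
Work on the event $P_m'\{I(Y=1)e^{\tilde\xi}\}\ge S(1)/2$, whose probability tends to one. There $\dot Q$ is bounded. With $D_t=(P_m'-P)\mathbf w_t$, Taylor's formula gives
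$$P\dot Q-Q(f,g)=\int\nabla\Phi(o,P\mathbf w_y)^\top D_y\,d(P-P_m')(o)+O\big(\sup_t|D_t|^2\big).$$
The integral is again a degenerate V-statistic with bounded kernel. Together with (S1), this shows that $\mathbb P^*\dot Q$ has mean absolute error $O(m^{-1}+r^{-1/2})$ on this event. Rescaling and adding over the $O(k)$ entries yields an estimate $Q^*$ with
$$|Q^*-Q(\tilde H,\mathbf c)|=O_P\{k^{3/2}(m^{-1}+r^{-1/2})\}.$$

Define $\hat\beta^\sharp=\hat\beta-\tilde\Psi^{-1}\{Q^*-\hat Q(\tilde H,\mathbf c)\}\hat a$. For this estimator, the second term of (S10) becomes
$$(Q-\hat Q)(\tilde H,e-\mathbf c^\top a)+(Q-\hat Q)(\tilde H,\mathbf c)(a-\hat a)+\{Q(\tilde H,\mathbf c)-Q^*\}\hat a.$$
By (S8), the first term is $O_P(m^{-1/2}k^{-s})=O_P(r^{-1/2})$, and $|(Q-\hat Q)(\tilde H,\mathbf c)|=O_P(\sqrt{k/m})$.

When $\iota=0$, we have $m\asymp k^{2s+1}$, $\varepsilon\asymp k^{-s}$ and $r\asymp k^{4s+1}$. After multiplication by $\sqrt r$, our bounds for the second term, the third term and the remainder in (S10) then have orders
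$$k^{1-s},\qquad k^{3/2-s},\qquad k^{1/2-2s/3}+k^{-1/2}\log^2k.$$
All the exponents are negative for $s\ge2$, and they remain negative for small $\iota>0$. Hence $\hat\beta^\sharp-\beta_0=O_P(r^{-1/2})$ uniformly over $\mathcal P$.

The second step uses $O(k)$ pilot-chosen sums, whose summands are $O(\sqrt k)$ with probability tending to one. Rounding the summands to multiples of $r^{-2}$ has a negligible effect, so $O(k\log r)$ bits suffice. Take $\iota<\kappa-1/(4s+1)$ and $\theta=(2s+1)/(4s+1)-2s\iota$. ∎

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Benjamini, I., Duminil-Copin, H., Kozma, G. and Yadin, A. (2015). Disorder, entropy and harmonic functions. *Annals of Probability* 43.

Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. *Duke Mathematical Journal* 113.

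Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation* 43.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis* 50.

Fang, E. X., Ning, Y. and Liu, H. (2017). Testing and confidence intervals for high dimensional proportional hazards models. *Journal of the Royal Statistical Society B* 79.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Han, D., Sun, L., Wang, C., Wang, D., Wang, H. and Zhang, H. (2026). Efficient Poisson subsampling for the partially linear additive Cox model. arXiv:2608.19599.

Hosseini, K., Lovett, S. and Yaroslavtsev, G. (2019). Optimality of linear sketching under modular updates. *Computational Complexity Conference*.

Huang, J. (1999). Efficient estimation of the partly linear additive Cox model. *Annals of Statistics* 27.

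Kaimanovich, V. A. and Vershik, A. M. (1983). Random walks on discrete groups: boundary and entropy. *Annals of Probability* 11.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Shao, Y. et al. (2025). Optimal subsampling for high-dimensional partially linear models via machine learning methods. *Journal of Machine Learning Research* 26.

Su, M. and Wang, R. (2024). Subsampled one-step estimation for fast statistical inference. arXiv:2407.13446.

Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association* 113.

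Wang, L. and Xi, N. M. (2026). Optimal subsampling beyond first order: pooling with a self-sizing pilot. arXiv:2612.11341.

Weerakoon, S. and Fernando, T. G. I. (2000). A variant of Newton's method with accelerated third-order convergence. *Applied Mathematics Letters* 13.

Yu, J., Wang, H., Ai, M. and Zhang, H. (2022). Optimal distributed subsampling for maximum quasi-likelihood estimators with massive data. *Journal of the American Statistical Association* 117.

Zhang, H., Zuo, L., Wang, H. and Sun, L. (2024). Approximating partial likelihood estimators via optimal subsampling. *Journal of Computational and Graphical Statistics* 33.
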